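\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\oo}{\mathcal{O}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Integer Regular Simplexes of Optimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regular simplexes are natural sample sets in derivative free optimization, but a lattice based method can use one only if its vertices lie on the mesh. In 1937 Schoenberg found the dimensions $n$ in which $\Z^n$ contains a regular $n$-simplex. We ask how large such a simplex must be. We prove that there is an absolute constant $u$ such that, in every one of Schoenberg's dimensions, $\Z^n$ contains a regular simplex with centroid at the origin and radius $u\sqrt n$. A radius below $\sqrt n$ is impossible. For $n\equiv3\pmod4$ a radius of this order would follow from the Hadamard conjecture, whereas our result is unconditional. The gradient of the new simplex can be calculated with $\oo(n\log n)$ operations and $\oo(n)$ storage. If the centroid need not be a lattice point, then the least radius has order $n^{1/4}$ in all of Schoenberg's even dimensions, and we find its exact value in infinitely many of them.
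\end{abstract}

\section{Introduction}\label{S_Intro}

Pattern search and mesh adaptive direct search evaluate the objective function at the points of a lattice, and their convergence theory depends on this restriction \cite{AudetDennis,Torczon}. The fewest directions that positively span $\R^n$ is $n+1$, and the most symmetric choice is given by the arms of a regular simplex \cite{Alberto,Conn}. Coope and Tappenden \cite{CT} showed that this choice is also cheap. The simplex gradient costs $\oo(n)$ operations for one particular alignment and $\oo(n^2)$ operations for any other. It is therefore natural to look for a regular simplex that lies on the standard mesh $\Z^n$, is as small as possible, and still has a cheap gradient.

Schoenberg \cite{Schoenberg} settled the question of existence. There is a regular $n$-simplex with vertices in $\Z^n$ if and only if
\begin{equation}\label{admissible}
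\begin{array}{l}
n\equiv3 \pmod 4,\quad\text{or}\\
n\equiv1\pmod 4\ \text{ and $n+1$ is a sum of two squares,}\quad\text{or}\\
n\text{ is even and $n+1$ is a square.}
\end{array}
\end{equation}
We call these dimensions \emph{admissible}. The theorem is really about rational points, since denominators can be cleared at the end. Later work has also concentrated on fields: see Pelling \cite{Pelling}, the classification of the edge lengths over $\Q$ by Kominers \cite{Kominers}, and the extension to general fields by Swanepoel \cite{Swanepoel}. On a mesh, however, the denominators are what matters, because they determine how much finer than the simplex the mesh has to be.

Suppose first that the centroid is the origin, as it is for a set of poll directions. If the radius is $h$, then two vertices have inner product $-h^2/n$. This must be an integer, so $h\ge\sqrt n$. When $n+1=t^2$, the integer simplexes of \cite[Section~4.2]{CT} have radius $(t\pm1)\sqrt n$, which is about $n$. A Hadamard matrix of order $n+1$ gives $h=\sqrt n$ exactly, but the existence of such matrices for all $n\equiv3\pmod4$ is the Hadamard conjecture, and they do not exist in the other admissible dimensions $n>1$. The known general substitutes give up something that is needed here. The asymptotic existence theorems of Seberry and Craigen \cite{Craigen,Seberry} multiply the order by a large power of two. The $\pm1$ matrices of Dong and Rudelson \cite{DongRudelson} exist in every order, but they are well conditioned rather than orthogonal.

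In this work we keep both the dimension and exact orthogonality, and we attain the lower bound up to an absolute constant. In matrix terms, for each admissible $n$ we construct an integer matrix $H$ of order $n+1$ with
\begin{equation}\label{H}
H^TH=u^2(n+1)I\qquad\text{and all entries of the first column equal to }u,
\end{equation}
where $u$ does not depend on $n$. Without the condition on the first column, this would follow at once from the four squares theorem. We are not aware of an earlier bound of this order that holds in all admissible dimensions, or even for all $n\equiv3\pmod 4$. The constant produced by the proof is very large, so the result concerns the order of growth and is not yet a practical recipe.

\subsection{Contributions}
The results of the paper are the following.
\begin{enumerate}
\item \textbf{Optimal radius in every admissible dimension.} The least radius of an integer regular simplex with centroid at the origin lies between $\sqrt n$ and $u\sqrt n$. (See Theorem~\ref{T_main}.)
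\item \textbf{Fast gradients.} The gradient of the simplex of radius $u\sqrt n$ requires $\oo(n\log n)$ operations and $\oo(n)$ storage. The cost falls to $\oo(n)$ if the radius may grow by a power of $\log n$. (See Theorem~\ref{T_fast}.)
\item \textbf{A lower bound for an arbitrary centroid.} Write $n+1=st^2$ with $s$ squarefree. For $n\ge2$, every integer regular simplex has squared edge length at least $2s\max\{1,t-1\}$. In most odd dimensions, therefore, freeing the centroid saves only a constant factor. (See Theorem~\ref{T_lower} and Section~\ref{S_odd}.)
\item \textbf{Radius of order $n^{1/4}$ in even dimensions.} The last bound is sharp up to a constant in every even admissible dimension, and it is attained exactly in infinitely many. (See Theorem~\ref{T_even}.)
\end{enumerate}

\subsection{Paper Outline}
Section~\ref{S_Prelim} collects notation and classical tools. Section~\ref{S_Simplex} contains the construction and the cost of the gradient. Section~\ref{S_Ext} treats simplexes whose centroid is not a lattice point, and Section~\ref{S_Example} gives examples. The questions that remain open are listed in Section~\ref{S_Conclusion}.

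\section{Notation and Preliminaries}\label{S_Prelim}

\subsection{Notation}
Throughout, $N=n+1$. We write $e$ for a vector of ones, $e_j$ for the $j$th coordinate vector, and $\otimes$ and $\oplus$ for the Kronecker product and the direct sum. An integer \emph{divides} a matrix if it divides every entry. A constant is \emph{absolute} if it depends on no parameter.

An \emph{integer regular simplex} is a set of $N$ equidistant points $x_1,\dots,x_N\in\Z^n$. Its vertex matrix is $X=\mat{x_1&\cdots&x_N}$, its centroid is $x_0$ and its radius is $h=\|x_j-x_0\|_2$. It is \emph{centred} if $x_0=0$. We denote the squared edge length by $2\lambda$, so that
\begin{equation}\label{gram}
h^2=\frac{n\lambda}{N},\qquad (x_i-x_0)^T(x_j-x_0)=-\frac{\lambda}{N}\quad (i\ne j).
\end{equation}

\begin{definition}
An \emph{$N$-frame} is a square rational matrix $W$, of any order, with $W^TW=NI$. It then also satisfies $WW^T=NI$.
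\end{definition}

\subsection{Technical Preliminaries}

We begin with three standard facts about sums of squares; see, for example, \cite{Cassels}.

\begin{lemma}\label{L_standard}\quad
\begin{itemize}
\item[(i)] For every positive integer $N$ there is an integer $N$-frame of order $4$. If $N-1$ is admissible, there is an integer $N$-frame whose order divides both $4$ and $N$.
\item[(ii)] If two lists of vectors in $\Q^k$ have the same Gram matrix, then a rational orthogonal matrix maps one list to the other.
\item[(iii)] Every rational positive semidefinite matrix of order $p$ equals $YY^T$ for some $Y\in\Q^{p\times4p}$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), use the matrix of multiplication by an integer quaternion of norm $N$. In the last two cases of \eqref{admissible}, a Gaussian integer of norm $N$ and the integer $\sqrt N$ give orders $2$ and $1$. For (ii), match the vectors one at a time by Householder reflections, each of which fixes the vectors already matched. For (iii), diagonalize the quadratic form over $\Q$ and write each coefficient as a sum of four rational squares.
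\end{proof}

The only deep result that we use is the following.

\begin{theorem}[Hua \cite{Hua}]\label{T_Hua}
Every sufficiently large integer congruent to $5$ modulo $24$ is a sum of five squares of primes.
\end{theorem}

We combine it with a doubling step that is familiar from the theory of orthogonal designs \cite{GeramitaSeberry}.

\begin{lemma}\label{L_T}
There is an absolute constant $R$ with the following property. For each integer $K\ge0$ there is a matrix $T\in\Z^{R\times R}$ such that $T^TT=TT^T=KI$, $T_{11}=0$, and every entry of the first column of $T$ is $0$, $1$ or a prime.
\end{lemma}
\begin{proof}
Use copies of $1^2$ to correct the residue modulo $24$ and to deal with small $K$. Theorem~\ref{T_Hua} then gives an absolute constant $r$ such that $K=q_1^2+\dots+q_r^2$, with each $q_a$ equal to $0$, $1$ or a prime. Put
\[
T_0=\mat{0},\qquad T_a=\mat{T_{a-1}&-q_aI\\ q_aI&T_{a-1}^T}.
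\]
By induction, $T_a^TT_a=T_aT_a^T=(q_1^2+\dots+q_a^2)I$. Take $T=T_r$ and $R=2^r$.
\end{proof}

The next lemma shows that a single prime entry $q$ can be spread into $q^2$ ones by an orthogonal matrix with denominator $q$.

\begin{lemma}\label{L_F}
Let $q$ be $1$ or a prime, and let $\nu\ge4q^2$. There is an orthogonal matrix $F_q$ of order $\nu$ such that $qF_q$ is an integer matrix whose first column has entries in $\{0,1\}$. Moreover $F_1=I$, and a product of $F_q$ or $F_q^T$ with a vector costs $\oo(\nu\log 2q)$ operations.
\end{lemma}
\begin{proof}
For an odd prime $q$, let $S$ be the circulant matrix of order $q$ whose $(i,j)$ entry is the Legendre symbol of $i-j$. Then $S^Te=0$ and $S^TS=qI-ee^T$, so Paley's matrix \cite{Paley}
\[
C=\mat{0&e^T\\ e&S}
\]
satisfies $C^TC=qI$. For $q=2$ take $C=\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$. In both cases set $F_q=q^{-1}(C\otimes C)\oplus I$. A product with $C$ or $C^T$ costs $\oo(q\log q)$ operations by the fast Fourier transform, and $\oo(q)$ such products are needed.
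\end{proof}

Finally, we need to control denominators in a fixed dimension. The idea of passing to a unimodular lattice is classical; compare Hall's work on completing integer matrices with orthogonal rows \cite{Hall}.

\begin{lemma}\label{L_denominator}
For each $k$ there is a positive integer $d_k$ with the following property. If $Z$ is a rational matrix with $k$ rows and $Z^TZ$ is an integer matrix, then $d_kQZ$ is an integer matrix for some rational orthogonal $Q$.
\end{lemma}
\begin{proof}
Let $c$ be a common denominator for $Z$. Let $\Lambda\subset\Q^k$ be the lattice generated by $c\Z^k$ and the columns of $Z$. All inner products in $\Lambda$ are integers, so $\Lambda$ is contained in its dual lattice $\Lambda^*$. Put $\Lambda_1=\Lambda+(\Lambda^*\cap\Z^k)$. Duality exchanges sums and intersections, and so
\[
\Lambda_1^*=\Lambda^*\cap(\Lambda+\Z^k)=\Lambda+(\Lambda^*\cap\Z^k)=\Lambda_1 .
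\]
Thus $\Lambda_1$ is unimodular. There are finitely many isometry classes of positive definite unimodular lattices of rank $k$ \cite[Chapter~9]{Cassels}. For each class that occurs in $\Q^k$, fix a representative in $\Q^k$. Choose $d_k$ so that all these representatives lie in $d_k^{-1}\Z^k$. An isometry from $\Lambda_1$ to its representative maps a rational basis to a rational basis, so it is the required $Q$.
\end{proof}

\subsection{Simplex Gradients}
Let $\ff\in\R^N$ contain the values of $f$ at the vertices of a regular simplex, and let $\bar f$ be their mean. The simplex gradient $g$ is the gradient of the affine function that interpolates these values. From \cite[Sections~3.3 and~4.1]{CT},
\begin{equation}\label{tight}
\sum_{j=1}^N(x_j-x_0)(x_j-x_0)^T=\lambda I
\qquad\text{and}\qquad
g=\frac1\lambda X(\ff-\bar fe).
\end{equation}
Apart from $\oo(n)$ operations, the cost of $g$ is therefore that of one product with $X$.

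\section{Constructing the simplex}\label{S_Simplex}

By \eqref{H}, we need an $N$-frame of order $N$ with first column $e$ and bounded denominators. We start from an $N$-frame of bounded order, whose first column has a few large entries, and spread these entries out with Lemma~\ref{L_F}. Spreading introduces denominators as large as a power of $N$, so the small frame must have entries that are divisible by the right primes. The main difficulty is that its entries cannot exceed $\sqrt N$, which leaves little room for congruence conditions. We make room by choosing the entries of the first column to share most of their prime factors.

\subsection{Completing a matrix to a frame}

The first lemma allows us to write down only one corner of the small frame. The remaining blocks then inherit the divisibility that we need.

\begin{lemma}\label{L_complete}
Let $p$ and $p'$ be positive multiples of $4$. There is a positive integer $d$, depending only on $p$ and $p'$, with the following property. Let $A\in\Z^{p\times p'}$ satisfy $\|A\|_2^2\le N$. Let $\Delta$ and $\Gamma$ be diagonal matrices with positive integer diagonals, and suppose that
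\begin{equation}\label{three}
\Delta^{-1}(NI-AA^T)\Delta^{-1},\qquad \Gamma^{-1}(NI-A^TA)\Gamma^{-1},\qquad \Delta A\Gamma^{-1}
\end{equation}
are integer matrices. Then there is an $N$-frame
\begin{equation}\label{G}
G=\mat{A&\Delta Y\\ Z_1\Gamma&Z_2}
\end{equation}
of order $p'+4p$ such that $dY$, $dZ_1$ and $dZ_2$ are integer matrices.
\end{lemma}
\begin{proof}
The first matrix in \eqref{three} is positive semidefinite, so it equals $YY^T$ for some $Y\in\Q^{p\times4p}$. By Lemma~\ref{L_denominator}, applied to $Y^T$, we may assume that $d_{4p}Y$ is an integer matrix.

The rows of $\mat{A&\Delta Y}$ are orthogonal and have squared length $N$. Since $4$ divides $p'+4p$, an $N$-frame of that order exists by Lemma~\ref{L_standard}(i). By Lemma~\ref{L_standard}(ii), its first $p$ rows can be mapped to the given rows. This yields a rational $N$-frame of the form \eqref{G}.

Put $Z=\mat{Z_1&Z_2}$. The identity $G^TG=NI$ gives
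\[
Z^TZ=\mat{\Gamma^{-1}(NI-A^TA)\Gamma^{-1}&-(\Delta A\Gamma^{-1})^TY\\ -Y^T(\Delta A\Gamma^{-1})&NI-Y^T\Delta^2Y},
\]
so $d_{4p}^2Z^TZ$ is an integer matrix. Apply Lemma~\ref{L_denominator} to $d_{4p}Z$, which has $p'+3p$ rows, and replace $Z$ by $QZ$. The matrix $G$ remains an $N$-frame, and the claim holds with $d=d_{4p}d_{p'+3p}$.
\end{proof}

\subsection{A decomposition of $N$}\label{S_decomp}

In Sections~\ref{S_decomp}--\ref{S_spread}, $N$ is any integer larger than a suitable absolute constant, and $E$ is an integer with $1\le E\le\log N$. The parameter $E$ will be used to reduce the order of the final frame.

Put $\mu=N^{1/10}$ and choose four distinct primes $m_1,\dots,m_4$ in $(\mu,2\mu]$. They are larger than $E$. Define
\[
m_0=1,\qquad M=m_1m_2m_3m_4,\qquad \omega_i=\frac{EM}{m_i}\quad(i=0,\dots,4),
\]
and note that $\mu^2/256\le N/M^2<\mu^2$. For $i=1,\dots,4$, the number $\omega_i$ is prime to $m_i$, so there is an integer $K_i$ with
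\begin{equation}\label{K}
0\le K_i<m_i^2,\qquad \omega_i^2K_i\equiv N\pmod{m_i^2}.
\end{equation}
Since $m_i$ divides $\omega_l$ for $l\ne i$, we have $N-\sum_{i=1}^4\omega_i^2K_i=M^2N_0$ for an integer $N_0$, and
\[
1\le N/M^2-4E^2\le N_0\le N/M^2 .
\]
Divide $N_0-1$ by $E^2$. Call the quotient $K_0$, and write the remainder as $\varepsilon_1^2+\dots+\varepsilon_4^2$ with integers $0\le\varepsilon_a<E$. With $\varepsilon_0=1$ we obtain
\begin{equation}\label{decomp}
N=\sum_{i=0}^4\omega_i^2K_i+M^2\sum_{a=0}^4\varepsilon_a^2,
\qquad 0\le K_0\le \frac{N}{E^2M^2}<\mu^2 .
\end{equation}
The congruence in \eqref{K} holds trivially for $i=0$.

Let $T^{(i)}$ be the matrix given by Lemma~\ref{L_T} for $K_i$, and let $\theta_{i1},\dots,\theta_{iR}$ be the entries of its first column. Put $\xi_{ib}=\max\{\theta_{ib},1\}$. Each $\xi_{ib}$ is $1$ or a prime. Because $\theta_{ib}^2\le K_i$, we have $\xi_{ib}<m_i$ when $i\geq1$. Hence, for all $i$ and $b$,
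\begin{equation}\label{xi}
\xi_{i1}=1,\qquad \xi_{ib}\mid\theta_{ib},\qquad \xi_{ib}\le2\mu,\qquad \gcd(\xi_{ib},m_i)=1 .
\end{equation}

\subsection{A frame of bounded order}

We treat each term $\omega_i^2K_i$ of \eqref{decomp} separately, and then join the five pieces. All blocks in this subsection have size $4\times4$.

\begin{lemma}\label{L_piece}
Fix $i\in\{0,\dots,4\}$ and omit it from $m_i$, $\omega_i$, $\theta_{ib}$ and $\xi_{ib}$. There is an integer matrix $A^{(i)}$, with blocks $A_{bc}$ for $1\le b,c\le R$, such that:
\begin{itemize}
\item[(i)] $A_{b1}=\omega\theta_bI$, and the entries of all other blocks lie in $[0,(2\mu)^4]$;
\item[(ii)] $\xi_b\xi_c$ divides $A_{bc}$ whenever $b\ne c$;
\item[(iii)] $m^2\xi_b\xi_c$ divides block $(b,c)$ of both $NI-A^{(i)}A^{(i)T}$ and $NI-A^{(i)T}A^{(i)}$;
\item[(iv)] $m^2\xi_c$ divides $\sum_b\theta_bA_{bc}$ for $c\ge2$.
\end{itemize}
\end{lemma}
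\begin{proof}
Let $T=T^{(i)}$, and let $B$ be an integer $N$-frame of order $4$. Define the first block column by (i). For $c\ge2$, use \eqref{xi} and the Chinese remainder theorem to choose $A_{bc}$, with entries in $[0,m^2\xi_b\xi_c)$, such that
\[
A_{bc}\equiv\omega T_{bc}I\pmod{m^2},\qquad
A_{bc}\equiv\begin{cases}0&b\ne c\\ B&b=c\end{cases}\pmod{\xi_b\xi_c}.
\]
Then (i) holds. So does (ii), where the case $c=1$ follows from \eqref{xi}.

For (iii), we may treat the coprime moduli $m^2$ and $\xi_b\xi_c$ separately. Modulo $m^2$ we have $A^{(i)}\equiv\omega T\otimes I$, so both Gram matrices are congruent to $\omega^2K_iI\equiv NI$. For the other modulus, consider $\sum_aA_{ba}A_{ca}^T$. If $b\ne c$, then (ii) shows that $\xi_b\xi_c$ divides every term. If $b=c\ge2$, then $\xi_b^2$ divides every term with $a\ne b$, and the remaining term is congruent to $BB^T=NI$. If $b=c=1$, the modulus is $1$. The same argument applies to $\sum_aA_{ab}^TA_{ac}$.

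The sum in (iv) is congruent to $\omega(T^TT)_{1c}I=0$ modulo $m^2$. Its terms with $b\neq c$ are divisible by $\xi_c$ because of (ii), and the remaining term is divisible by $\xi_c$ because $\xi_c\mid\theta_c$.
\end{proof}

We now assemble a matrix $A$ in which the five pieces share their first block column.
\begin{itemize}
\item The block rows of $A$ are labelled $(i,b)$, for $0\le i\le4$ and $1\le b\le R$, and $[a]$, for $0\le a\le4$.
\item The block columns are a \emph{leading} column, placed first, and columns $(i,c)$ for $0\le i\le4$ and $2\le c\le R$.
\item The leading column contains $\omega_i\theta_{ib}I$ in row $(i,b)$ and $\varepsilon_aMI$ in row $[a]$.
\item Column $(i,c)$ contains $A^{(i)}_{bc}$ in row $(i,b)$ for each $b$, and
\begin{equation}\label{J}
J_{ic}=-\frac{E}{m_i}\sum_b\theta_{ib}A^{(i)}_{bc}
\end{equation}
in row $[0]$. Its other blocks are zero.
\end{itemize}
By Lemma~\ref{L_piece}(iv), $J_{ic}$ is an integer matrix and
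\begin{equation}\label{Jdiv}
m_i\xi_{ic}\ \text{ divides }\ J_{ic}.
\end{equation}
The matrix $A$ has $p=20R+20$ rows and $p'=20R-16$ columns. Let $\Delta$ be diagonal, with value $m_i\xi_{ib}$ on block row $(i,b)$ and value $1$ on the block rows $[a]$. Let $\Gamma$ be diagonal, with value $M$ on the leading block column and value $m_i\xi_{ic}$ on block column $(i,c)$.

\begin{lemma}\label{L_core}
The matrices $A$, $\Delta$ and $\Gamma$ satisfy the hypotheses of Lemma~\ref{L_complete}.
\end{lemma}
\begin{proof}
Write $A=\mat{A_0&A_1}$, where $A_0$ is the leading block column. Then $A_0^TA_0=NI$ by \eqref{decomp}, and $A_0^TA_1=0$ by \eqref{J} and $\varepsilon_0=1$. The entries of $A^{(i)}_{bc}$ for $c\ge2$ were chosen below $m_i^2\xi_{ib}\xi_{ic}$, so every entry of $A_1$ has absolute value at most $ER(2\mu)^4$. For large $N$ it follows that
\[
\|A_1\|_2^2\le pp'E^2R^2(2\mu)^8\le\mu^{10}=N .
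\]
Hence $\|A\|_2^2=N$. We now check the three matrices in \eqref{three}.

For the first matrix, consider a pair of block rows.
\begin{itemize}
\item For rows $(i,b)$ and $(i,c)$, the required divisibility is Lemma~\ref{L_piece}(iii).
\item Rows $(i,b)$ and $(l,c)$ with $i\ne l$ meet only in the leading column. Their product is $\omega_i\omega_l\theta_{ib}\theta_{lc}I$. This is divisible by $m_im_l\xi_{ib}\xi_{lc}$, since $m_l\mid\omega_i$ and $m_i\mid\omega_l$.
\item For rows $[a]$ and $(i,b)$, the leading column contributes $\varepsilon_aM\omega_i\theta_{ib}I$, which is divisible by $m_i\xi_{ib}$. If $a=0$ there are also the terms $J_{ic}A_{bc}^{(i)T}$. Each is divisible by $m_i\xi_{ib}$, by \eqref{Jdiv} when $c=b$, and by \eqref{Jdiv} and Lemma~\ref{L_piece}(ii) otherwise.
\item For two rows of the form $[a]$ there is nothing to prove.
\end{itemize}

For the second matrix, the leading block row and column of $NI-A^TA$ vanish. For columns $(i,c)$ and $(l,c')$, row $[0]$ contributes $J_{ic}^TJ_{lc'}$, which is divisible by $m_i\xi_{ic}m_l\xi_{lc'}$. If $i\ne l$ there is no other contribution. If $i=l$, the rest of the block is covered by Lemma~\ref{L_piece}(iii).

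The nonzero blocks of the third matrix are among $E\xi_{ib}\theta_{ib}I$, $\varepsilon_aI$, $(\xi_{ib}/\xi_{ic})A^{(i)}_{bc}$ and $J_{ic}/(m_i\xi_{ic})$. All of these are integer matrices.
\end{proof}

\subsection{Spreading the first column}\label{S_spread}

\begin{proposition}\label{P_flat}
There are absolute constants $d$, $C_0$ and $N_1$ with the following property. For all integers $N\ge N_1$ and $1\le E\le\log N$, there is an $N$-frame $W$ such that:
\begin{itemize}
\item[(i)] the order of $W$ is a multiple of $4$ and is at most $C_0N/E^2$;
\item[(ii)] $dW$ is an integer matrix;
\item[(iii)] the first column of $W$ has entries in $\{0,1,\dots,E\}$, with at most five distinct values greater than $1$;
\item[(iv)] a product of $W$ or $W^T$ with a vector requires $\oo(E^{-2}N\log N)$ operations and $\oo(N)$ storage.
\end{itemize}
\end{proposition}
\begin{proof}
Lemmas~\ref{L_complete} and~\ref{L_core} give an $N$-frame $G$ as in \eqref{G}. Its order $100R+64$ and the number $d$ are absolute constants. Put
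\[
\nu_0=4\left\lfloor \frac{N}{E^2M^2}\right\rfloor,\qquad \nu_i=4m_i^2\quad(i=1,\dots,4),\qquad \nu=\nu_0\nu_1\cdots\nu_4\le\frac{4^5N}{E^2}.
\]
A \emph{type} is a tuple $\tau=(\tau_0,\dots,\tau_4)$ in which $\tau_i$ is $1$ or a prime and $4\tau_i^2\le\nu_i$. For each type define the orthogonal matrix
\[
U_\tau=F_{\tau_0}\otimes\dots\otimes F_{\tau_4},
\]
where the $i$th factor is the matrix of order $\nu_i$ from Lemma~\ref{L_F}. Equal factors cancel in $U_\tau U_\sigma^T$. Therefore
\begin{equation}\label{rho}
\rho(\tau,\sigma)\,U_\tau U_\sigma^T\ \text{ is an integer matrix, where }\ \rho(\tau,\sigma)=\prod_{i:\ \tau_i\ne\sigma_i}\tau_i\sigma_i .
\end{equation}

Let $\mathbf m=(m_0,\dots,m_4)$. Assign types to the rows and columns of $G$ as follows. Block row $(i,b)$, and block column $(i,b)$ when $b\geq 2$, receive the tuple $\mathbf m$ with $m_i$ replaced by $\xi_{ib}$. This is a type, by \eqref{K} and \eqref{decomp}. The leading block column receives $(1,\dots,1)$. All other rows and columns receive $\mathbf m$. Write $\tau(j)$ for the type of row $j$ and $\sigma(k)$ for the type of column $k$, and set
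\begin{equation}\label{W}
W=\Big(\bigoplus_jU_{\tau(j)}\Big)\,(G\otimes I_\nu)\,\Big(\bigoplus_kU_{\sigma(k)}\Big)^T .
\end{equation}
This is an $N$-frame of order $(100R+64)\nu$, which proves (i). Its $(j,k)$ block of order $\nu$ is $G_{jk}U_{\tau(j)}U_{\sigma(k)}^T$.

By \eqref{rho}, assertion (ii) follows once $\rho(\tau(j),\sigma(k))$ is shown to divide $dG_{jk}$. The table lists all positions in which $G$ can be nonzero. In each case the number in the middle is a multiple of $\rho$, and it divides $dG_{jk}$ for the reason on the right.
\begin{center}
\begin{tabular}{lll}
\hline
Position in $G$&Multiple of $\rho$&Reason\\
\hline
row $(i,b)$, leading column&$\xi_{ib}M/m_i$&the block is $\omega_i\theta_{ib}I$\\
row $[a]$, leading column&$M$&the block is $\varepsilon_aMI$\\
row $(i,b)$, column $(i,b)$&$1$&the block is an integer matrix\\
row $(i,b)$, column $(i,c)$, $b\ne c$&$\xi_{ib}\xi_{ic}$&Lemma~\ref{L_piece}(ii)\\
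row $[0]$, column $(i,c)$&$m_i\xi_{ic}$&\eqref{Jdiv}\\
$\Delta Y$&$\Delta_{jj}$&$dY$ is an integer matrix\\
$Z_1\Gamma$&$\Gamma_{kk}$&$dZ_1$ is an integer matrix\\
$Z_2$&$1$&$dZ_2$ is an integer matrix\\
\hline
\end{tabular}
\end{center}

Since $U_{(1,\dots,1)}=I$, the first column of $W$ consists of the vectors $G_{j1}U_{\tau(j)}e_1$. By Lemma~\ref{L_F}, the entries of such a vector are $0$ or $G_{j1}/\prod_i\tau_i(j)$. This quotient is $0$ or $E$ in block row $(i,b)$, and $0$ or $\varepsilon_a$ in block row $[a]$. In the rows below $A$ we have $G_{j1}=0$, because the first column of $A$ already has squared length $N$. This proves (iii).

A product with \eqref{W} or its transpose consists of a bounded number of products with matrices $U_\tau$ and $U_\tau^T$, together with $\oo(\nu)$ further operations. Applying the Kronecker factors one at a time, each of these products costs $\oo(\nu\log N)$ operations and $\oo(\nu)$ storage. This proves (iv).
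\end{proof}

\subsection{An integer regular simplex of optimal radius}

We can now prove the main theorem.

\begin{theorem}\label{T_main}
There is a positive integer $u$ such that, for every admissible $n$, there is an integer matrix $H$ of order $n+1$ satisfying \eqref{H}. Consequently $\Z^n$ contains a centred regular simplex of radius $u\sqrt n$. Every centred regular simplex in $\Z^n$ has radius at least $\sqrt n$.
\end{theorem}
\begin{proof}
Let $B$ be an integer $N$-frame whose order divides $4$ and $N$, as in Lemma~\ref{L_standard}(i). Put $E=\lceil\sqrt{C_0}\,\rceil$, and suppose first that $N\ge N_1$ and $\log N\ge E$. The frame $W$ of Proposition~\ref{P_flat} has order at most $N$, and the difference between the two orders is a multiple of the order of $B$. We can therefore form an $N$-frame
\[
W_+=W\oplus B\oplus\dots\oplus B
\]
of order exactly $N$. Its first column $w$ has entries in $\{0,\dots,E\}$ and satisfies $\sum_jw_j^2=N$.

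It follows that $w$ has exactly $\sum_{w_j\ne0}(w_j^2-1)$ zero entries. Partition the coordinates by grouping each nonzero entry $\varepsilon$ of $w$ with $\varepsilon^2-1$ zero entries. After reordering, the restriction of $w$ to such a group is $\varepsilon e_1\in\R^{\varepsilon^2}$. For $\varepsilon\ge2$, the Householder reflection
\begin{equation}\label{house}
I-\frac{zz^T}{\varepsilon(\varepsilon-1)},\qquad z=\varepsilon e_1-e,
\end{equation}
maps $\varepsilon e_1$ to $e$. Let $P$ act by \eqref{house} on each of these groups, and by the identity on the groups with $\varepsilon=1$. Then $PW_+$ is an $N$-frame with first column $e$, and $d\,E!\,PW_+$ is an integer matrix.

Only finitely many admissible dimensions remain. For each of them, apply Lemma~\ref{L_standard}(ii) to the first column of $B\oplus\dots\oplus B$ to obtain an $N$-frame of order $N$ with first column $e$. Let $u$ be a common multiple of $d\,E!$ and the denominators of these finitely many frames. Multiplying each frame by $u$ gives \eqref{H}.

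Write $H=\mat{ue&X^T}$ with $X\in\Z^{n\times N}$. The identities $H^TH=HH^T=u^2NI$ give
\[
Xe=0,\qquad X^TX=u^2(NI-ee^T).
\]
So the columns of $X$ form a centred regular simplex with $h^2=u^2n$. Conversely, in any centred integer regular simplex, \eqref{gram} shows that $x_1^Tx_2=-h^2/n$ is a nonzero integer. Hence $h^2\ge n$.
\end{proof}

\begin{remark}
The theorem gives information about all radii, and not only the least one. For a centred integer regular simplex, $a=h^2/n$ is a positive integer. The edges at one vertex have Gram determinant $\lambda^nN=a^nN^{n+1}$, which must be a square. So $a$ is a square when $n$ is odd. By scaling, every square multiple of $u^2$ occurs. When $n$ is even and admissible, $4$ divides $n$, and multiplying $X$ by the frames of Lemma~\ref{L_standard}(i) shows that every multiple of $u^2$ occurs. In both cases a proportion of the permitted values that is bounded below, independently of $n$, is attained.
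\end{remark}

\subsection{Integer regular simplex gradient}

In the next theorem we count arithmetic operations, as in \cite{CT}. The frame $G$ and the partition that defines $P$ are computed once for each dimension, and this work is not counted.

\begin{theorem}\label{T_fast}
Let $n\ge3$ be admissible.
\begin{itemize}
\item[(i)] For the simplex of Theorem~\ref{T_main}, the simplex gradient, or any one vertex, can be calculated with $\oo(n\log n)$ operations and $\oo(n)$ storage.
\item[(ii)] There is a centred integer regular simplex of radius $\oo(\sqrt n\,\log^5n)$ for which these tasks require $\oo(n)$ operations and $\oo(n)$ storage.
\end{itemize}
\end{theorem}
\begin{proof}
We may assume that $n$ is large. By \eqref{tight}, the gradient needs one product with $X$, and so does the vertex $Xe_j$. The vector $Xy$ consists of the last $n$ entries of $uW_+^TP^Ty$. A reflection \eqref{house} can be applied in a number of operations proportional to its order. Thus $P^T$ and the copies of $B^T$ cost $\oo(N)$ in total, and Proposition~\ref{P_flat}(iv) gives (i).

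For (ii), repeat the construction with $E=\lceil\sqrt{\log N}\,\rceil$. Then $E^2\ge C_0$, and a product with $W^T$ costs $\oo(N)$. By Proposition~\ref{P_flat}(iii), at most five values of $\varepsilon$ occur in \eqref{house}. Hence $PW_+$ has a common denominator of size at most $dE^{10}=\oo(\log^5N)$, and this number takes the place of $u$.
\end{proof}

\section{Extensions}\label{S_Ext}

The value of $f$ at the centroid does not appear in \eqref{tight}. If only a gradient is wanted, then the centroid need not lie on the mesh. We now examine how much this freedom saves. For admissible $n\ge2$, let $\lambda(n)$ be the least value of $\lambda$ among all integer regular simplexes in $\Z^n$. Theorem~\ref{T_main} gives $\lambda(n)\le u^2N$.

\subsection{A lower bound for an arbitrary centroid}

\begin{theorem}\label{T_lower}
Let $n\ge2$ be admissible, and write $N=st^2$ with $s$ squarefree. Then
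\[
\lambda(n)\ge s\max\{1,t-1\}.
\]
\end{theorem}
\begin{proof}
Take any integer regular simplex. The number $\lambda=(x_2-x_1)^T(x_3-x_1)$ is an integer. Let $y_1,\dots,y_N$ be the values of one coordinate at the vertices, and let $k$ be their sum. The corresponding diagonal entry of \eqref{tight} is
\begin{equation}\label{variance}
\sum_j\Big(y_j-\frac kN\Big)^2=\sum_jy_j^2-\frac{k^2}{N}=\lambda .
\end{equation}
So $st^2$ divides $k^2$, and hence $st$ divides $k$. This holds for each coordinate, so $tx_0\in\Z^n$.

If $x_0\in\Z^n$, then $\lambda/N$ is an integer by \eqref{gram}, and $\lambda\ge N\geq s\max\{1,t-1\}$. Otherwise $t\ge2$. After an integer translation, some coordinate of $x_0$ is then a number $\beta\in[1/t,1-1/t]$. Since $y_j^2\ge y_j$ for integers $y_j$, equation \eqref{variance} gives
\[
\lambda\ge N\beta(1-\beta)\ge s(t-1).\qedhere
\]
\end{proof}

\subsection{Radius of order $n^{1/4}$ in even dimensions}

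When $N=t^2$, the aligned simplex of \cite{CT} can be translated and scaled to have vertices $(t-1)e_1,\dots,(t-1)e_n$ and $e$. This gives $\lambda=(t-1)^2$. A block diagonal rotation reduces this to order $t$. Ryser \cite{Ryser} used direct sums of Hadamard matrices in a similar way to find integer solutions of the incidence equation of a projective plane.

\begin{theorem}\label{T_even}
Let $n=t^2-1$ with $t\ge3$ odd. Then
\[
t-1\le\lambda(n)\le u^2(t+1).
\]
In particular, the least radius of a regular simplex in $\Z^n$ has order $n^{1/4}$. The upper bound is met by a simplex whose gradient costs $\oo(n\log n)$ operations. If a Hadamard matrix of order $t-1$ exists, as it does when $t-1$ is a power of $2$, then $\lambda(n)=t-1$.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{T_lower}. One of $t-1$ and $t+1$ is a multiple of $4$; call it $b$. Theorem~\ref{T_main} gives an integer matrix $H$ of order $b$ with $H^TH=u^2bI$ and $He_1=ue$. Hence $H^Te=ube_1$.

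Since $b$ divides $n$, we may let $x_1,\dots,x_n$ be the columns of $I_{n/b}\otimes H^T$. They are orthogonal and have squared length $\lambda=u^2b$. Their sum is divisible by $b$. Put
\[
x_{n+1}=\gamma\sum_{j=1}^nx_j,\qquad
\gamma=\begin{cases}1/b&\text{if }b=t-1,\\ -1/b&\text{if }b=t+1.\end{cases}
\]
Then $x_{n+1}\in\Z^n$. In both cases $n\gamma^2-2\gamma=1$, so
\[
\|x_{n+1}-x_j\|_2^2=\lambda(n\gamma^2-2\gamma+1)=2\lambda,\qquad j=1,\dots,n .
\]
The simplex is therefore regular. By the proof of Theorem~\ref{T_fast}, a product with $X$ costs $\oo((n/b)\,b\log b)$ operations.

If a Hadamard matrix of order $t-1$ exists, change the signs of its rows so that its first column is $e$. The same construction, with $b=t-1$ and $u=1$, gives $\lambda=t-1$.
\end{proof}

\subsection{Odd dimensions}\label{S_odd}

Theorems~\ref{T_main} and~\ref{T_lower} give
\begin{equation}\label{odd}
\frac{N}{2t}\le\lambda(n)\le u^2N .
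\end{equation}
For a positive integer $k$, at most $x\sum_{t>k}t^{-2}\le x/k$ integers $N\le x$ have $t>k$. Every multiple $N$ of $4$ gives an admissible dimension. So, apart from a proportion $\oo(1/k)$ of the admissible dimensions, the two sides of \eqref{odd} differ by a factor of at most $2ku^2$.

The factor $t$ cannot be removed from the lower bound, whatever the value of $s$.

\begin{proposition}
Let $N=st^2$, where $s$ is squarefree and $t=2(4^r+1)$ with $r\ge1$. Then $s(t-1)\le\lambda(n)\le2u^2s(t-2)$.
\end{proposition}
\begin{proof}
Only the upper bound is new. Put $k=(4^r+1)^2$. Theorem~\ref{T_even} gives points $y_1,\dots,y_k\in\Z^{k-1}$ at mutual squared distance $2\cdot4^r$. Theorem~\ref{T_main} gives points $z_1,\dots,z_{4s}\in\Z^{4s-1}$ with squared length $u^2(4s-1)$ and mutual squared distance $8u^2s$. Consider the $4sk=N$ points
\[
(uy_i,\ 2^re_i\otimes z_j)\in\Z^{k-1}\times\Z^{k(4s-1)}=\Z^n .
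\]
Two points with the same $i$ have squared distance $8\cdot4^ru^2s$. Two points with different $i$ have squared distance $2\cdot4^ru^2+2\cdot4^ru^2(4s-1)$, which is the same number. Hence $\lambda=4^{r+1}u^2s=2u^2s(t-2)$.
\end{proof}

\section{Numerical example}\label{S_Example}

The construction of Theorem~\ref{T_even} has no large constant when a Hadamard matrix of order $t\pm1$ is available. For $n=8$, the Hadamard matrix of order $2$ gives the vertices
\[
x_{2i-1}=e_{2i-1}+e_{2i},\qquad x_{2i}=e_{2i-1}-e_{2i}\quad(i=1,\dots,4),\qquad x_9=e_1+e_3+e_5+e_7 .
\]
Every edge has length $2$, and Theorem~\ref{T_lower} shows that $\Z^8$ contains no smaller regular simplex. Writing $f_j=f(x_j)$, formula \eqref{tight} becomes
\[
g_{2i-1}=\tfrac12\big(f_{2i-1}+f_{2i}+f_9-3\bar f\,\big),\qquad g_{2i}=\tfrac12\big(f_{2i-1}-f_{2i}\big).
\]

The table compares squared edge lengths in the first four even admissible dimensions. The rotated simplexes use Hadamard matrices of orders $2$, $4$, $8$ and $8$.
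\begin{center}
\begin{tabular}{lrrrr}
\hline
&$n=8$&$n=24$&$n=48$&$n=80$\\
\hline
Aligned and centred, as in \cite{CT}&72&800&3528&10368\\
Aligned, with free centroid&8&32&72&128\\
Rotated, as in Theorem~\ref{T_even}&4&8&16&16\\
Lower bound of Theorem~\ref{T_lower}&4&8&12&16\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}\label{S_Conclusion}

Whenever $\Z^n$ contains a regular simplex, it contains a centred one whose radius is within an absolute constant of the lower bound $\sqrt n$, and whose gradient can be calculated in nearly linear time. Thus an exactly regular set of $n+1$ poll directions needs a mesh that is finer than the poll radius by a factor of order $\sqrt n$, and no finer. When the centroid is free, the factor has order $n^{1/4}$ in every even admissible dimension, while it remains of order $\sqrt n$ in most odd ones.

\subsection{Future Work}

Three questions are left open. The first is to find a small value of $u$. The proof makes no attempt to control the constants in Lemmas~\ref{L_T} and~\ref{L_denominator}, and we know of no obstruction to $u=1$. The second concerns the individual coordinates of the vertices. In Theorem~\ref{T_main} their root mean square is bounded, but the proof gives no absolute bound on their maximum. Such a bound would be a further step towards the Hadamard conjecture. The third is to close the gap in \eqref{odd} for general odd $n$ when $n+1$ has a large square factor.

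\end{document}
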